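# Large Deviations of Ordinal Patterns under Long-Range Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a time series whose increments form a linear process with coefficients $b_j\sim j^{d-1}$, $0<d<1/2$. We prove a large deviation principle with speed $n^{1-2d}$ for the sequential frequencies of its ordinal patterns. It holds if and only if the innovations satisfy $\mathbb E\exp(\lambda|Z|^{(1-2d)/(1-d)})<\infty$ for all $\lambda$, and it shows that at this speed long memory can imitate a drift and nothing else. Under a slightly stronger tail condition and a regularity condition on quantiles, the increasing pattern of $n+1$ values has probability $\exp\{-(\kappa_d+o(1))n^{1-2d}u_n^2\}$. Here $\kappa_d$ is explicit and $-u_n$ is the $n^{-2d}$-quantile of one increment. The innovations may be non-Gaussian and even discrete. For FARIMA-type coefficients and exponential tails, we construct an ordinal change point statistic whose false alarm probability, at a fixed threshold and a sufficiently large fixed epoch length, is exponentially small in $n$.

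## 1 Introduction

The ordinal pattern of $r+1$ consecutive observations keeps their ranks and discards everything else. Since Bandt and Pompe (2002), frequencies of such patterns have been used to segment long recordings. The leading example is the turning rate, the proportion of local extrema, which follows the depth of sleep in EEG data (Bandt, 2023). Betken, Micali and Schmidt-Hieber (2025) developed a non-Gaussian theory for these statistics. They model the increments as a linear process, prove central limit theorems under short- and long-range dependence, and build a change point test from the turning rates of successive epochs. Their test is calibrated under short-range dependence.

The difficulty with long-range dependence is that a stationary series can look as if it had changed. A central limit theorem describes fluctuations of vanishing size. It does not say which changes of fixed size long memory can imitate, or how often it does so. This article answers both questions in the long-memory model of Betken, Micali and Schmidt-Hieber, for innovations with sufficiently light tails.

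The answer involves a single curve. Let $\mathbf p(\mu)$ be the pattern distribution after a linear trend of slope $\mu$ has been added to the series. We prove that, with overwhelming probability, the pattern frequencies of most epochs are close to $\mathbf p$ evaluated at the mean increment of the epoch. This nonlinear reduction principle leads to a large deviation principle with speed $n^{1-2d}$, under a tail condition that is necessary and sufficient (Theorems 1–3).

The most extreme event of this kind is a sample without any descent. Its probability is the persistence probability of the increments. Theorem 4 determines it, together with the whole extreme lower tail of the turning rate. For example,
$$
-\log\mathbb P(\xi_0<\xi_1<\dots<\xi_n)\sim C\,n^{1-2d}\times
\begin{cases}(\log n)^2&\text{for Laplace innovations,}\\ \log n&\text{for Gaussian innovations,}\\ (\log n)^{2d}&\text{for bounded innovations,}\end{cases}
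$$
with an explicit constant $C$ in each case. To our knowledge, even the order was previously known only in the Gaussian case.

Section 2 states these results and compares them with earlier work. Section 3 applies them to the turning rate and constructs a change point statistic that vanishes along the curve $\mathbf p$. Section 4 lists what remains open. The longer proofs are in the appendix.

### 1.1 Notation

The series is $(\xi_t)$, its increments are $X_t=\xi_t-\xi_{t-1}$, and $\mathbf X_t=(X_t,\dots,X_{t+r-1})^\top$. A vector of ones is written $\mathbf 1$, and $\mathbb 1(\cdot)$ is an indicator. For vectors of frequencies, $|\cdot|$ is half the $\ell^1$-norm. The positive constants $c,C$ may change from line to line.

Random elements $W_n$ satisfy the large deviation principle (LDP) with speed $v_n$ and rate $J$ if
$$
\liminf_n v_n^{-1}\log\mathbb P(W_n\in O)\ge-\inf_OJ,\qquad \limsup_n v_n^{-1}\log\mathbb P(W_n\in G)\le-\inf_GJ
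$$
for all open $O$ and closed $G$. The rate is good if its level sets are compact.

## 2 Main theoretical results

The following assumption is in force throughout.

**Assumption 1.** $X_t=\sum_{j\ge0}b_jZ_{t-j}$, where the $Z_j$ are i.i.d. with mean $0$ and variance $1$, and $b_j\sim j^{d-1}$ for some $d\in(0,1/2)$.

We put $b_j=0$ for $j<0$. Ordinal patterns are scale invariant, so the normalizations are no restriction. With
$$\alpha_d:=\frac{1-2d}{1-d}\in(0,1),$$
we use three conditions of increasing strength.

- **(C0)** $\mathbb E\exp(\lambda|Z_0|^{\alpha_d})<\infty$ for all $\lambda>0$.
- **(C1)** $\mathbb E\exp(|Z_0|^{\alpha})<\infty$ for some $\alpha\in(\alpha_d,1)$.
- **(C2)** $\mathbb E\exp(\lambda|Z_0|)<\infty$ for some $\lambda>0$, and $b_j-b_{j-1}=O(j^{d-2})$.

After rescaling, causal invertible FARIMA processes whose innovations have an exponential moment satisfy (C2). No density is assumed, because the filter provides all the regularity we need.

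**Lemma 1.** *For $w\neq0$, the law of $w^\top\mathbf X_0$ has no atoms. The distribution function $F$ of $X_0$ is continuous and strictly increasing on $\mathbb R$.*

*Proof.* The series for $w^\top\mathbf X_0$ has infinitely many nonzero coefficients. Otherwise the null sequence $(b_j)$ would eventually satisfy a linear recurrence and decay geometrically. A convergent series of independent variables has no atoms if the product of their largest atoms is zero (Lévy, 1931). This proves the first claim.

Fix $x\in\mathbb R$ and points $z_-<0<z_+$ in the support of $Z_0$. Choose $z_j\in\{z_-,z_+\}$ successively so that $b_jz_j$ points from the current partial sum towards $x$. Since $b_j\to0$ and $\sum|b_j|=\infty$, the partial sums converge to $x$. Any finite number of innovations are close to these values with positive probability, and the remaining series is small by Chebyshev's inequality. Hence $x$ is in the support of $X_0$. ∎

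### 2.1 Large deviations for relative frequencies in linear processes

A polyhedron is a finite intersection of open or closed half-spaces of $\mathbb R^r$. Let $\mathbf e$ be a finite vector of indicators of polyhedra. The *drift curve* is
$$\mathbf p(\mu):=\mathbb E\,\mathbf e(\mathbf X_0+\mu\mathbf 1),\qquad\mu\in\mathbb R .$$
It is bounded, and uniformly continuous by Lemma 1.

For $y\in\mathbb R^m$ with $m\ge2r$, let $\widehat{\mathbf p}(y)$ be the average of $\mathbf e$ over the $m-r+1$ windows of $y$. Divide $X_1,\dots,X_{km}$ into $k$ consecutive epochs $X^{(1)},\dots,X^{(k)}\in\mathbb R^m$ with means $\bar X_1,\dots,\bar X_k$. Define
$$
\Theta_{k,m}:=\frac1k\sum_{j=1}^k\ \sup_{\nu\in\mathbb R}\big|\widehat{\mathbf p}(X^{(j)}+\nu\mathbf 1)-\mathbf p(\bar X_j+\nu)\big| .
$$

**Theorem 1 (Nonlinear Reduction Principle).** *Let $\delta>0$.*

*(i) Under (C0),*
$$\lim_{k\to\infty}\limsup_{m\to\infty}\,(km)^{2d-1}\log\mathbb P(\Theta_{k,m}>\delta)=-\infty .$$

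*(ii) Under (C2), there are $m_0$ and $c>0$ such that*
$$\mathbb P(\Theta_{k,m}>\delta)\le\exp(-c\,k\,m^{1-2d})\qquad\text{for all }m\ge m_0,\ k\ge1 .$$

The proof is in Appendix A. To describe the cost of an atypical profile of local means, define $R:L^2(-\infty,1]\to L^2[0,1]$ and $I:L^2[0,1]\to[0,\infty]$ by
$$
(Rg)(\tau):=\int_{-\infty}^\tau(\tau-\sigma)^{d-1}g(\sigma)\,d\sigma,\qquad I(h):=\inf\big\{\tfrac12\|g\|_2^2:\ Rg=h\big\}.
$$
By Lemma 7, $I$ is a good rate function and is finite on a dense set. Let
$$S_n(\tau):=\frac1n\sum_{t=1}^{\lfloor n\tau\rfloor}\mathbf e(\mathbf X_t),\qquad\tau\in[0,1].$$

**Theorem 2 (Large Deviation Principle).** *Under (C0), $S_n$ satisfies the LDP for the supremum norm, with speed $n^{1-2d}$ and good rate*
$$
\mathcal J(f)=\inf\Big\{I(h):\ f(\tau)=\int_0^\tau\mathbf p(h(s))\,ds\ \text{ for all }\tau\in[0,1]\Big\}.
$$

The proof is in Appendix B. The cost $I$ depends only on $d$. The innovation law and the individual coefficients enter only through the drift curve.

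### 2.2 Ordinal patterns

From now on, $\mathbf e(\mathbf X_t)$ lists the indicators of the ordinal patterns of $(\xi_{t-1},\dots,\xi_{t+r-1})$. Ties are broken by time order and have probability zero. Each pattern is a polyhedron in the increments, so Section 2.1 applies, and $\mathbf p(\mu)$ is the pattern distribution of $(\xi_t+\mu t)_t$. The tail condition cannot be weakened.

**Theorem 3 (Necessity).** *For ordinal patterns of any order $r+1\ge2$, the conclusion of Theorem 2 holds if and only if (C0) holds.*

The proof is in Appendix B. Let $\mathcal M$ be the closed convex hull of the drift curve. Under (C2), the vector $S_n(1)$ of pattern frequencies behaves very differently inside and outside $\mathcal M$.

**Corollary 1.** *Assume (C2). If an open set $O$ meets $\mathcal M$, then $\mathbb P(S_n(1)\in O)\ge\exp(-Cn^{1-2d})$ for large $n$. If a closed set $G$ does not meet $\mathcal M$, then $\mathbb P(S_n(1)\in G)\le e^{-cn}$ for large $n$.*

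*Proof.* Since $\{I<\infty\}$ is dense, the points $\int_0^1\mathbf p(h)$ with $I(h)<\infty$ are dense in $\mathcal M$. Theorem 2 gives the first claim. With $k=\lfloor n/m\rfloor$, the distance from $S_n(1)$ to $\mathcal M$ is at most $\Theta_{k,m}+C/m+Cm/n$. The second claim follows from Theorem 1(ii) with a large fixed $m$. ∎

We turn to the two ends of the drift curve, the monotone patterns. Let $D_n$ be the number of descents and $T_n$ the number of local extrema of $\xi_0,\dots,\xi_n$:
$$D_n:=\sum_{t=1}^n\mathbb 1(X_t<0),\qquad T_n:=\sum_{t=1}^{n-1}\mathbb 1(X_tX_{t+1}<0).$$
Define the quantiles
$$u_-(\rho):=-F^{-1}(\rho),\qquad u_+(\rho):=F^{-1}(1-\rho),\qquad u:=\min(u_-,u_+).$$
By Lemma 1 they tend to infinity as $\rho\to0$. We call $u_-$ *regular* if
$$\lim_{\varepsilon\downarrow0}\limsup_{\rho\to0}\frac{u_-(\rho^{1+\varepsilon})}{u_-(\rho^{1-\varepsilon})}=1,$$
and likewise for $u$. Log-concave innovations give regular quantiles, since $\ell\mapsto u_\pm(e^{-\ell})$ is then concave. Finally, let
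$$\kappa_d:=\frac{\Gamma(1-d)^2}{2\,\Gamma(d)^2\,\Gamma(1-2d)\,\Gamma(2-2d)} .$$

**Theorem 4 (Monotone and Almost Monotone Samples).** *Assume (C1). Let $0\le x_n\to0$ and $\rho_n:=\max(x_n,n^{-2d})$.*

*(i) For every $\varepsilon\in(0,1)$,*
$$
(\kappa_d-o(1))\,u_-(\rho_n^{1-\varepsilon})^2\ \le\ \frac{-\log\mathbb P(D_n\le nx_n)}{n^{1-2d}}\ \le\ (\kappa_d+o(1))\,u_-(\rho_n^{1+\varepsilon})^2 .
$$
*The same holds with $T_n$ and $u$ in place of $D_n$ and $u_-$. In particular, if $u_-$ is regular,*
$$-\log\mathbb P(\xi_0<\xi_1<\dots<\xi_n)\sim\kappa_d\,n^{1-2d}\,u_-(n^{-2d})^2. \tag{1}$$

*(ii) Let $u_-$ be regular. Conditionally on $D_n\le nx_n$, the empirical distribution of $X_t/u_-(\rho_n)$, $1\le t\le n$, converges in probability to the point mass at $1$.*

The proof is in Appendix C. The increments rise to the height at which about $n^{1-2d}$ descents would remain, and removing those is comparatively cheap. For regular quantiles, having at most $n^{1-2d}$ descents and having none are therefore equally unlikely on the logarithmic scale.

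In the examples we use Kasahara's Tauberian theorem (Bingham, Goldie and Teugels, 1987, Section 4.12). It states that if $\log\mathbb Ee^{-\theta X_0}\sim A\theta^\beta$ as $\theta\to\infty$, with $A>0$ and $\beta>1$, then $-\log F(-x)\sim\sup_{\theta>0}(\theta x-A\theta^\beta)$.

**Example 1** (Exponential power innovations). Let $Z_0$ have density proportional to $\exp(-\lambda|z|^\alpha)$ with $1\le\alpha<1/d$, and let $\alpha'$ be the conjugate exponent. Then $\|b\|_{\alpha'}<\infty$ and
$$-\log F(-x)\sim\lambda\,(x/\|b\|_{\alpha'})^\alpha .$$
For $\alpha>1$, this follows from $\log\mathbb Ee^{\theta Z_0}\sim\sup_z(\theta z-\lambda|z|^\alpha)$, dominated convergence and Kasahara's theorem. For $\alpha=1$, use Chernoff's bound in one direction and the innovation with the largest coefficient in the other. Thus $u_-$ is regular, and (1) is asymptotic to
$$\kappa_d\,\|b\|_{\alpha'}^2\;n^{1-2d}\Big(\frac{2d\log n}{\lambda}\Big)^{2/\alpha}.$$

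**Example 2** (Bounded innovations). Let $Z_0$ be bounded, for instance a random sign, and put
$$A:=\int_0^\infty\log\mathbb E\exp(-x^{d-1}Z_0)\,dx .$$
The integrand is at most $C\min(x^{d-1},x^{2d-2})$. Substituting $j=\theta^{1/(1-d)}x$ and using dominated convergence gives $\log\mathbb Ee^{-\theta X_0}\sim A\theta^{1/(1-d)}$. Hence $u_-(e^{-\ell})\sim(A/(1-d))^{1-d}(\ell/d)^d$. This is regular, and (1) is asymptotic to
$$\kappa_d\Big(\frac A{1-d}\Big)^{2-2d}n^{1-2d}\,(2\log n)^{2d}.$$

### 2.3 Some related works

The reduction principles of Ho and Hsing (1997), Betken, Micali and Schmidt-Hieber (2025), and Scheffel, Oesting and Stupfler (2026) use derivatives of $\mathbf p$ at zero. They describe typical fluctuations. Theorem 1 keeps the whole curve and remains valid on events of stretched exponential probability.

Ghosh and Samorodnitsky (2009) obtain functional large and moderate deviations for the partial sums of long-memory linear processes. The LDP for finitely many epoch means in Appendix B is a result of this kind. For nonlinear functionals, Wu and Zhao (2008) treat moderate deviations under short-range dependence. Peligrad, Sang, Zhong and Wu (2014) treat long memory within the range of the normal approximation. Our condition (C0) is of the type found by Ledoux (1992) for moderate deviations of independent sums. Large deviations of sign changes were studied by Majumdar (2002) for a moving average of order one. Basu, Dembo, Feldheim and Zeitouni (2020) prove exponential concentration for the zeros of Gaussian processes with integrable covariance.

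The idea that slowly varying shifts govern deviations of subexponential cost is due to Bolthausen and Deuschel (1993), for the Gaussian free field. Bolthausen, Deuschel and Zeitouni (1995) found the exact logarithmic asymptotics of the probability that this field is positive. For stationary Gaussian processes with long memory, Dembo and Mukherjee (2017) obtained the order $n^{1-2d}\log n$. Sharp constants and entropic repulsion for Gaussian fields are the subject of work by Feldheim, Feldheim and Muirhead. We do not claim the Gaussian case of (1) as new. Among non-Gaussian models, Deuschel and Giacomin (2000) treat gradient fields up to constants, and Aurzada, Mukherjee and Zeitouni (2021) treat autoregressions and moving averages of finite order.

The proof of Theorem 4 borrows the sparse grid and the change of measure of Bolthausen, Deuschel and Zeitouni. Gaussian conditioning is unavailable here, and so is the FKG inequality, because some $b_j$ may be negative. We replace them by a supermartingale and by a multiscale form of the induction behind the local lemma of Erdős and Lovász (1975).

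## 3 Applications to change point detection

### 3.1 Spurious changes of the turning rate

Write $\widehat q_n:=T_n/n$ and $q(\mu):=\mathbb P((X_0+\mu)(X_1+\mu)<0)$. For a large class of innovations, long memory can lower the turning rate cheaply but cannot raise it.

**Corollary 2.** *Assume (C2), and let $Z_0$ have a symmetric log-concave density. For $0<x<q(0)$,*
$$
\lim_{n\to\infty}\frac{-\log\mathbb P(\widehat q_n\le x)}{n^{1-2d}}=\inf\Big\{I(h):\int_0^1q(h)\le x\Big\}\in(0,\infty).
$$
*For $x>q(0)$, we have $\mathbb P(\widehat q_n\ge x)\le e^{-cn}$ for large $n$.*

*Proof.* By stationarity, $q(\mu)=2\,\mathbb P(X_0<-\mu<X_1)$. This function is log-concave by Prékopa (1973) and even by symmetry. Hence $q\le q(0)$, and Corollary 1 gives the second claim.

By ergodicity and Lemma 1, $q$ is positive. For $\beta>1$, log-concavity therefore gives $q(\beta\mu)\le q(\mu)$, strictly whenever $q(\mu)<q(0)$. Replacing $h$ by $\beta h$ and letting $\beta\downarrow1$ shows that the infimum is unchanged when the constraint is made strict. Theorem 2 now gives the limit. It is positive because $I$ is good and vanishes only at $0$. It is finite because $q(\mu)\to0$ as $\mu\to\infty$ and constants have finite cost by Lemma 7. ∎

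Let $n=km$ and let $\widehat q_j$ be the turning rate of the $j$th epoch. Before self-normalization, and after division by $k$, the CUSUM statistic of Betken, Micali and Schmidt-Hieber takes the form
$$\mathrm{CS}_{k,m}:=\max_{l<k}\frac1{k^2}\Big|\sum_{i\le l<j}(\widehat q_i-\widehat q_j)\Big| .$$
Define
$$J(x):=\inf\Big\{I(h):\ \sup_\tau\Big|\int_0^\tau q(h)-\tau\int_0^1q(h)\Big|\ge x\Big\}.$$

**Corollary 3.** *Assume (C0) and $0<x<\frac14\sup_\mu q(\mu)$. Then $0<J(x)<\infty$. For all but countably many such $x$, as $k,m\to\infty$,*
$$\mathbb P(\mathrm{CS}_{k,m}\ge x)=\exp\{-(J(x)+o(1))\,n^{1-2d}\}.$$

*Proof.* The statistic differs by a deterministic $o(1)$ from the corresponding continuous functional of $S_n$. Theorem 2 gives the limit at each continuity point of the monotone function $J$. Positivity follows as before. For finiteness, approximate a step function $h$ that maximizes $q$ on $[0,1/2]$ and is large on $(1/2,1]$. ∎

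### 3.2 A statistic that vanishes along the drift curve

The drift curve is unknown, but it obeys an inequality that does not depend on the model. An inversion of a pattern is a pair $i<j$ with $\xi_i>\xi_j$. For a pattern distribution $\mathbf p$, let $\iota(\mathbf p)$ be the expected number of inversions, and define
$$\Delta(\mathbf p,\mathbf p'):=\big(|\mathbf p-\mathbf p'|-|\iota(\mathbf p)-\iota(\mathbf p')|\big)_+ .$$

**Lemma 2.** *$\Delta(\mathbf p(\mu),\mathbf p(\mu'))=0$ for all $\mu,\mu'$.*

*Proof.* Increasing the slope can only remove inversions, and a pattern is determined by its set of inversions. Thus, path by path, the indicator that the two patterns differ is at most the number of inversions removed. Take expectations. ∎

With $\widehat{\mathbf p}_j:=\widehat{\mathbf p}(X^{(j)})$, consider
$$U_{k,m}:=\max_{l<k}\frac1{k^2}\sum_{i\le l<j}\Delta(\widehat{\mathbf p}_i,\widehat{\mathbf p}_j).$$
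Computing it requires no knowledge of $d$, the coefficients or the innovation law.

**Theorem 5.** *Let $x>0$ and $n=km$.*

*(i) Under (C2), there are $m_0$ and $c>0$ such that*
$$\mathbb P(U_{k,m}\ge x)\le\exp(-c\,n/m^{2d})\qquad\text{for all }m\ge m_0,\ k\ge2 .$$
*The bound persists if an arbitrary constant is added to the increments of each epoch.*

*(ii) Let the increments switch at time $\lfloor n\tau^\star\rfloor$ between two processes satisfying Assumption 1, with pattern distributions $\mathbf p_1$ and $\mathbf p_2$. Suppose $x<\tau^\star(1-\tau^\star)\Delta(\mathbf p_1,\mathbf p_2)$. Then $\mathbb P(U_{k,m}\ge x)\to1$ as $k\to\infty$, provided that $m$ is fixed and sufficiently large or $m\to\infty$. If both innovation laws are symmetric, then $\Delta(\mathbf p_1,\mathbf p_2)=|\mathbf p_1-\mathbf p_2|$.*

*Proof.* The function $\Delta$ is Lipschitz. By Lemma 2, $U_{k,m}\le C\,\Theta_{k,m}$, also after constants have been added. Theorem 1(ii) gives (i).

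For (ii), take $l=\lfloor k\tau^\star\rfloor$. Then
$$
U_{k,m}\ge\tau^\star(1-\tau^\star)\Delta(\mathbf p_1,\mathbf p_2)-\frac Ck\sum_{j\le l}|\widehat{\mathbf p}_j-\mathbf p_1|-\frac Ck\sum_{j>l+1}|\widehat{\mathbf p}_j-\mathbf p_2|-\frac Ck .
$$
The expectations of the summands tend to zero as $m\to\infty$, by the ergodic theorem. For fixed $m$ the epochs of a linear process form an ergodic sequence, so the averages converge to these expectations. Under symmetry, every pair is inverted with probability $1/2$, so $\iota(\mathbf p_1)=\iota(\mathbf p_2)$. ∎

For symmetric innovations and under (C2), every fixed change of the pattern distribution can thus be detected with false alarm probability $e^{-cn}$, however close $d$ is to $1/2$. In the setting of Corollary 3, the CUSUM statistic attains only $\exp(-cn^{1-2d})$.

## 4 Discussion and outlook

Under (C2), the pattern frequencies that long memory produces at subexponential cost are exactly the closed convex hull of the drift curve. Outside this set we prove exponential decay, but not a full LDP with speed $n$. The constants in Theorem 5 depend on the model and the threshold, so the theorem compares rates and does not supply critical values. Tails of the self-normalized CUSUM statistic are not covered. When (C0) fails, the proof of Theorem 3 shows that one large innovation competes with the collective shift. We have not identified the rate function in that case.

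## References

Aurzada, F., Mukherjee, S. and Zeitouni, O. (2021). Persistence exponents in Markov chains. *Ann. Inst. H. Poincaré Probab. Statist.* 57.

Bandt, C. (2023). Statistics and modelling of order patterns in univariate time series. arXiv:2212.14386.

Bandt, C. and Pompe, B. (2002). Permutation entropy: a natural complexity measure for time series. *Phys. Rev. Lett.* 88.

Basu, R., Dembo, A., Feldheim, N. and Zeitouni, O. (2020). Exponential concentration for zeroes of stationary Gaussian processes. *Int. Math. Res. Not.*; arXiv:1709.06760.

Betken, A., Micali, G. and Schmidt-Hieber, J. (2025). Ordinal patterns based change point detection. arXiv:2502.03099.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Bolthausen, E. and Deuschel, J.-D. (1993). Critical large deviations for Gaussian fields in the phase transition regime, I. *Ann. Probab.* 21.

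Bolthausen, E., Deuschel, J.-D. and Zeitouni, O. (1995). Entropic repulsion of the lattice free field. *Comm. Math. Phys.* 170.

Dembo, A. and Mukherjee, S. (2017). Persistence of Gaussian processes: non-summable correlations. *Probab. Theory Related Fields* 169.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Deuschel, J.-D. and Giacomin, G. (2000). Entropic repulsion for massless fields. *Stochastic Process. Appl.* 89.

Erdős, P. and Lovász, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*. North-Holland.

Feldheim, N., Feldheim, O. and Muirhead, S. Persistence and entropic repulsion of stationary Gaussian fields with spectral singularity at the origin. Preprint.

Ghosh, S. and Samorodnitsky, G. (2009). The effect of memory on functional large deviations of infinite moving average processes. *Stochastic Process. Appl.* 119.

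Ho, H.-C. and Hsing, T. (1997). Limit theorems for functionals of moving averages. *Ann. Probab.* 25.

Ledoux, M. (1992). Sur les déviations modérées des sommes de variables aléatoires vectorielles indépendantes de même loi. *Ann. Inst. H. Poincaré Probab. Statist.* 28.

Lévy, P. (1931). Sur les séries dont les termes sont des variables éventuelles indépendantes. *Studia Math.* 3.

Majumdar, S. N. (2002). Statistics of multiple sign changes in a discrete non-Markovian sequence. *Phys. Rev. E* 65.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press.

Peligrad, M., Sang, H., Zhong, Y. and Wu, W. B. (2014). Exact moderate and large deviations for linear processes. *Statist. Sinica* 24.

Pólya, G. and Szegő, G. (1931). Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen. *J. Reine Angew. Math.* 165.

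Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Scheffel, I., Oesting, M. and Stupfler, G. (2026). Central limit theory for serial tail dependence estimators in heavy-tailed long memory linear time series. arXiv:2608.10944.

Wu, W. B. and Zhao, Z. (2008). Moderate deviations for stationary processes. *Statist. Sinica* 18.

# Appendix

**Notation.** A sequence $(a_n)$ is *admissible* if either $a_n\equiv1$ and (C0) holds, or $1\le a_n=n^{o(1)}$ and (C1) holds. We then write
$$v_n:=a_n^2n^{1-2d},$$
and call probabilities *negligible* if their logarithms divided by $v_n$ tend to $-\infty$. A function of a sequence *has coefficients* $(w_s)$ if changing only its $s$th argument by $z$ changes its value by at most $w_s|z|$.

## A Proofs for the reduction principle

We begin with a truncated version of the method of bounded differences (McDiarmid, 1989).

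**Lemma 3.** *Let $(\zeta_s)$ be countably many independent variables with $\mathbb E\zeta_s^2\le B$, and let $\Psi$ be an integrable function of them with coefficients $(w_s)$. Let $\lambda>0$ and $M_s\in(0,\infty]$ satisfy*
$$\lambda w_s\le1,\qquad\mathbb E\big[(1+\zeta_s^2)e^{\lambda w_s|\zeta_s|};\,|\zeta_s|\le M_s\big]\le B\qquad\text{for all }s.$$
*Then, with $C_B$ depending only on $B$,*
$$\mathbb P(\Psi-\mathbb E\Psi\ge x)\le\exp\Big(-\lambda x+C_B\lambda^2\sum_sw_s^2\Big)+\sum_s\mathbb P(|\zeta_s|>M_s).$$

*Proof.* Reveal the variables one at a time. The Doob martingale differences $\Psi_s$ sum to $\Psi-\mathbb E\Psi$ and satisfy $|\Psi_s|\le w_s(|\zeta_s|+\sqrt B)$. For $\chi\in\{0,1\}$ and real $y$,
$$\chi e^y\le1+y+y^2(1+\chi e^{|y|}).$$
Take $\chi=\chi_s:=\mathbb 1(|\zeta_s|\le M_s)$ and $y=\lambda\Psi_s$. Given the earlier variables, $\chi_se^{\lambda\Psi_s}$ then has expectation at most $1+C_B\lambda^2w_s^2$. Iteration and Fatou's lemma give
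$$\mathbb E\Big[e^{\lambda(\Psi-\mathbb E\Psi)}\prod_s\chi_s\Big]\le\exp\Big(C_B\lambda^2\sum_sw_s^2\Big).$$
Markov's inequality completes the proof. ∎

**Lemma 4.** *Let $(a_n)$ be admissible, $M_s:=(n+|s|)^{1-d}$ and $B:=2\,\mathbb E(1+|Z_0|^3)$.*

*(i) The sum $\sum_s\mathbb P(|Z_0|>M_s)$ is negligible. For every $A>0$ and all large $n$,*
$$\sup_s\mathbb E\big[(1+|Z_0|^3)\exp\big(Aa_n(n+|s|)^{-d}|Z_0|\big);\,|Z_0|\le M_s\big]\le B .$$

*(ii) Let $\Psi_n$ be integrable functions of the innovations with coefficients $w_s\le C(n+|s|)^{d-1}$. Suppose $\limsup_nn^{1-2d}\sum_sw_s^2\le\eta$ for some $\eta>0$. Then, with $c$ depending only on $B$,*
$$\limsup_nv_n^{-1}\log\mathbb P(\Psi_n-\mathbb E\Psi_n\ge\delta a_n)\le-c\,\delta^2/\eta\qquad\text{for all }\delta>0 .$$

*Proof.* (i) Under (C0), the sum is $O(\exp(-\lambda n^{1-2d}))$ for every $\lambda$. Under (C1), it is $O(\exp(-\frac12n^{(1-d)\alpha}))$, and $(1-d)\alpha>1-2d$.

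Next, $(n+|s|)^{-d}=M_s^{\alpha_d-1}$. On $\{|Z_0|\le M_s\}$, the exponent is therefore at most $A|Z_0|^{\alpha_d}$ in the first admissible case, and at most $\frac12|Z_0|^\alpha$ for large $n$ in the second. It is also at most $Aa_nn^{-d}|Z_0|$, which tends to zero. Dominated convergence applies.

(ii) Use Lemma 3 with $\lambda=Aa_nn^{1-2d}$. Since $\lambda w_s\le CAa_n(n+|s|)^{-d}$, part (i) verifies its assumptions. The upper limit is at most $-A\delta+C_BA^2\eta$. Optimize over $A$. ∎

The influence of $Z_s$ on the centered epochs is measured by
$$
w_s^{k,m}:=\frac1{km}\sum_{j=1}^k\ \sum_{t=(j-1)m+1}^{jm}|b_{t-s}-\bar b_{j,s}|,
$$
where $\bar b_{j,s}$ is the mean of $b_{t-s}$ over the $j$th epoch. Define the kernels
$$K_n(\tau,\sigma):=n^{1-d}b_{\lceil n\tau\rceil-\lceil n\sigma\rceil},\qquad K(\tau,\sigma):=(\tau-\sigma)^{d-1}\mathbb 1(\tau>\sigma).$$
For fixed $\sigma\le1$, the functions $K_n(\cdot,\sigma)$ converge almost everywhere to $K(\cdot,\sigma)$. Since $|b_j|\le C(j+1)^{d-1}$, they are bounded in $L^p[0,1]$ for $1<p<1/(1-d)$. Using the same bound on $b_j$ once more, we obtain
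$$
\|K_n(\cdot,\sigma)-K(\cdot,\sigma)\|_{1}\to0,\qquad\|K_n(\cdot,\sigma)\|_{1}\le C(1+|\sigma|)^{d-1}. \tag{2}
$$
The last bound is square integrable in $\sigma$. Let $\mathsf A_k$ replace a function on $[0,1]$ by its averages over the intervals $((j-1)/k,j/k]$.

**Lemma 5.** *Let $n=km$ and $w_s=w_s^{k,m}$.*

*(i) We have $w_s\le C(n+|s|)^{d-1}$. The limit $\eta_k:=\lim_{m\to\infty}n^{1-2d}\sum_sw_s^2$ exists, and $\eta_k\to0$ as $k\to\infty$.*

*(ii) Under (C2), $w_s\le Cm^d/n$ and $\sum_sw_s^2\le Cm^{2d}/n$.*

*Proof.* We have $w_s=0$ for $s>n$, and otherwise $w_s=n^{d-1}\|(1-\mathsf A_k)K_n(\cdot,s/n)\|_1$. Thus (2) gives the bound in (i) and
$$\eta_k=\int_{-\infty}^1\|(1-\mathsf A_k)K(\cdot,\sigma)\|_1^2\,d\sigma .$$
This tends to zero by dominated convergence.

For (ii), the epochs containing a lag $t-s\le m$ contribute at most $2\sum_{i\le2m}|b_i|\le Cm^d$ to $nw_s$. The other epochs contribute at most $m\sum_{i>m}|b_i-b_{i-1}|\le Cm^d$. For $s\le-m$, the second estimate improves to $nw_s\le Cm|s|^{d-1}$. Hence $n^2\sum_sw_s^2\le Cnm^{2d}+Cm^{1+2d}$, and $m\le n$. ∎

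The frequencies are discontinuous functions of the data. We bound their error by a Lipschitz function. For $A>0$ and $y\in\mathbb R^m$, put
$$
\Phi_A(y):=\sup_{\mu\in\mathbb R,\ y'\in\mathbb R^m}\Big\{|\widehat{\mathbf p}(y')-\mathbf p(\mu)|-\frac Am\|y'-y-\mu\mathbf 1\|_1\Big\}.
$$
This function is nonnegative, bounded uniformly in $m$, and $(A/m)$-Lipschitz for the $\ell^1$-norm.

**Lemma 6.** $\displaystyle\lim_{A\to\infty}\limsup_{m\to\infty}\mathbb E\,\Phi_A(X^{(1)}-\bar X_1\mathbf 1)=0$.

*Proof.* Let $\partial_\delta$ be the set of points within distance $\delta$ of a hyperplane defining one of the polyhedra. It is a finite union of slabs. By Lemma 1,
$$\omega(\delta):=\sup_\mu\mathbb P(\mathbf X_0+\mu\mathbf 1\in\partial_\delta)\to0\qquad\text{as }\delta\to0 .$$
Moreover,
$$|\mathbf e(\mathbf x')-\mathbf e(\mathbf x)|\le C\,\mathbb 1(\mathbf x\in\partial_\delta)+C\delta^{-1}\|\mathbf x'-\mathbf x\|_1 .$$
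Averaging over windows shows that, for $A\ge C/\delta$,
$$
\Phi_A(X^{(1)})\le\sup_\mu|\widehat{\mathbf p}(X^{(1)}+\mu\mathbf 1)-\mathbf p(\mu)|+\sup_\mu\frac Cm\sum_{t=1}^{m}\mathbb 1(\mathbf X_t+\mu\mathbf 1\in\partial_\delta).
$$
The set of $\mu$ for which $\mathbf x+\mu\mathbf 1$ lies in a given polyhedron is an interval. Its indicator is a difference of two nondecreasing indicators. The Glivenko–Cantelli argument, combined with the ergodic theorem, therefore gives almost sure convergence of the frequency of each polyhedron, uniformly in $\mu$.

Applying this to the components of $\mathbf e$ and to the slabs yields $\limsup_m\mathbb E\Phi_A(X^{(1)})\le C\omega(\delta)$. Centering changes $\Phi_A$ by at most $A|\bar X_1|$, which tends to zero in $L^1$. ∎

*Proof of Theorem 1.* Choosing $y'=X^{(j)}+\nu\mathbf 1$ and $\mu=\bar X_j+\nu$ in the definition of $\Phi_A$ gives
$$\Theta_{k,m}\le\Psi:=\frac1k\sum_{j=1}^k\Phi_A(X^{(j)}-\bar X_j\mathbf 1).$$
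By Lemma 6 and stationarity, we can fix $A$ and $m_0$, independently of $k$, such that $\mathbb E\Psi\le\delta/2$ for $m\ge m_0$. The function $\Psi$ has coefficients $Aw_s^{k,m}$. Part (i) follows from Lemmas 4(ii) and 5(i).

For (ii), use Lemmas 3 and 5(ii) with $M_s=\infty$ and $\lambda=c_0n/m^{2d}$, where $n=km$. Since $\lambda Aw_s^{k,m}\le Cc_0$, the assumptions hold for small $c_0$. The exponent is at most $(-c_0\delta/2+Cc_0^2)\,n/m^{2d}$, and the bracket is negative for small $c_0$. ∎

## B Proofs for the large deviation principle

**Lemma 7.** *(i) The operator $R$ is compact and has dense range. Consequently $I$ is good, its infimum is attained when finite, and $\{I<\infty\}$ is dense.*

*(ii) If $|h|\ge1$ almost everywhere, then $I(h)\ge\kappa_d$. Among functions $h\ge1$, equality holds exactly for $h\equiv1$.*

*(iii) For every $\delta>0$ there is a bounded $g$ with bounded support such that $Rg\ge1+2\delta$ everywhere on $[0,1]$ and $\frac12\|g\|_2^2\le(1+3\delta)^2\kappa_d$.*

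*Proof.* Write $\mathrm B$ for the beta function. The operator $RR^*$ has kernel $\mathrm B(d,1-2d)|\tau-\tau'|^{2d-1}$. It is compact, since this kernel is weakly singular. It is injective, since the Fourier transform of $|\tau|^{2d-1}$ is positive. This proves (i).

Let $\varphi(\tau):=(\tau(1-\tau))^{-d}/\mathrm B(1-d,1-d)$, a probability density in $L^2[0,1]$. The classical equilibrium identity (Pólya and Szegő, 1931) reads
$$\int_0^1|\tau-s|^{2d-1}(s(1-s))^{-d}\,ds=\mathrm B(d,1-d),\qquad0\le\tau\le1 .$$
It gives $RR^*\varphi\equiv1/(2\kappa_d)$. Hence $g^*:=2\kappa_dR^*\varphi\ge0$ satisfies $Rg^*\equiv1$ on $[0,1]$ and $\frac12\|g^*\|_2^2=\kappa_d$. If $|Rg|\ge1$, then
$$1\le\langle\varphi,R|g|\rangle=\langle R^*\varphi,|g|\rangle\le\|g\|_2/\sqrt{2\kappa_d}.$$
If $Rg\ge1$, the same holds with $g$ in place of $|g|$, and equality forces $g=g^*$. This proves (ii).

Let $g_M:=\min(g^*,M)\mathbb 1_{[-M,1]}$. The continuous functions $Rg_M$ increase to $1$ on $[0,1]$, uniformly by Dini's theorem. For (iii), take $g=(1+3\delta)g_M$ with $M$ large. ∎

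For fixed $k$, put $m=\lfloor n/k\rfloor$. Let $H_{n,k}$ be the step function that equals $\bar X_j/a_n$ on $((j-1)/k,j/k]$.

**Proposition 1.** *Let $(a_n)$ be admissible. Let $\mathcal G$ be a continuous map from $L^2[0,1]$ to a metric space, and let $W_n$ be random elements of that space. Suppose that, for every $\delta>0$,*
$$\lim_{k\to\infty}\limsup_{n\to\infty}v_n^{-1}\log\mathbb P\big(\operatorname{dist}(W_n,\mathcal G(H_{n,k}))>\delta\big)=-\infty . \tag{3}$$
*Then $W_n$ satisfies the LDP with speed $v_n$ and good rate $w\mapsto\inf\{I(h):\mathcal G(h)=w\}$.*

*Proof.* Fix $k$ and a step function $f=\mathsf A_kf$. Write $v_n\langle f,H_{n,k}\rangle=\sum_s\theta_sZ_s$. By (2), applied with $km\sim n$,
$$|\theta_s|\le Ca_n(n+|s|)^{-d},\qquad v_n^{-1}\sum_s\theta_s^2\to\|R^*f\|_2^2 .$$
With $M_s$ as in Lemma 4, part (i) of that lemma and Taylor's formula give
$$
\log\mathbb E\big[e^{\theta_sZ_0}\,\big|\,|Z_0|\le M_s\big]=\tfrac12\theta_s^2+O(|\theta_s|^3)+O\big(\mathbb E[1+Z_0^2;|Z_0|>M_s]\big).
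$$
The error terms sum to $o(v_n)$. Condition on the event that $|Z_s|\le M_s$ for all $s$, and apply the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6). It shows that $H_{n,k}$ satisfies the LDP whose rate is the Legendre transform of $\frac12\|R^*f\|_2^2$, namely
$$x\mapsto\inf\{I(h):\mathsf A_kh=x\}.$$
The conditioning can be removed, since the complementary event is negligible.

The rest is the usual argument for exponentially good approximations. We have $\mathcal G\circ\mathsf A_k\to\mathcal G$ uniformly on the compact level sets of $I$.

For the lower bound, let $I(h)<\infty$. The event $\operatorname{dist}(\mathcal G(H_{n,k}),\mathcal G(\mathsf A_kh))<\delta$ has probability at least $\exp\{-v_n(I(h)+o(1))\}$. For large $k$, (3) transfers this bound to the event $\operatorname{dist}(W_n,\mathcal G(h))<3\delta$.

For the upper bound, let $G$ be closed and let $\ell\ge0$ be smaller than the infimum of the rate over $G$. The compact set $\mathcal G(\{I\le\ell\})$ has distance more than $2\delta$ from $G$, for some $\delta>0$. For large $k$, the set $\mathcal G(\mathsf A_k\{I\le\ell\})$ therefore misses the closed $\delta$-neighborhood of $G$. The LDP for $H_{n,k}$ and (3) give $\limsup_nv_n^{-1}\log\mathbb P(W_n\in G)\le-\ell$. ∎

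*Proof of Theorem 2.* Take $a_n=1$ and $\mathcal G(h)(\tau)=\int_0^\tau\mathbf p(h(s))\,ds$. This map is continuous, because $\mathbf p$ is bounded and uniformly continuous. Moreover,
$$\sup_\tau|S_n(\tau)-\mathcal G(H_{n,k})(\tau)|\le\Theta_{k,m}+C/k+Ck/n .$$
Thus Theorem 1(i) implies (3). ∎

**Corollary 4.** *Let $a_n\to\infty$ be admissible. The empirical distribution $W_n$ of $X_1/a_n,\dots,X_n/a_n$ satisfies the LDP in the weak topology, with speed $v_n$ and good rate*
$$J_\infty(\nu):=\inf\{I(h):\mathrm{Leb}\circ h^{-1}=\nu\}.$$

*Proof.* Take $\mathcal G(h)=\mathrm{Leb}\circ h^{-1}$ and the bounded Lipschitz metric. The distance in (3) is at most $\Psi/a_n+Ck/n$, where
$$\Psi:=\frac1{km}\sum_{j=1}^k\|X^{(j)}-\bar X_j\mathbf 1\|_1 .$$
The function $\Psi$ has bounded mean and coefficients $w_s^{k,m}$. Lemmas 4(ii) and 5(i) give (3). ∎

*Proof of Theorem 3.* Sufficiency is Theorem 2. Suppose that the LDP holds but $\mathbb E\exp(\lambda|Z_0|^{\alpha_d})=\infty$ for some $\lambda$. Then $\mathbb P(|Z_0|>x)\ge\exp(-2\lambda x^{\alpha_d})$ for arbitrarily large $x$. After exchanging ascents and descents if necessary, we obtain
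$$\mathbb P(Z_0>n^{1-d})\ge\exp(-3\lambda n^{1-2d})\qquad\text{for infinitely many }n .$$

Fix rationals $0<\tau_1<\tau_2\le1$. If $Z_0>n^{1-d}$ and $n$ is large, a descent at a time $t\in(n\tau_1,n\tau_2]$ requires
$$X_t-b_tZ_0<-\tfrac12\tau_2^{d-1}.$$
The left-hand sides are independent of $Z_0$. Since $b_t\to0$ and $F$ is continuous, the ergodic theorem shows that the number of such $t$, divided by $n$, converges in probability to
$$(\tau_2-\tau_1)\,F(-\tfrac12\tau_2^{d-1}). \tag{4}$$

The sequential frequency of descents is a sum of coordinates of $S_n$. Enumerate the rational intervals. Let $G_N$ be the closed set of paths for which the increment of this sum over each of the first $N$ intervals exceeds (4) by at most $1/N$. Then $\mathbb P(S_n\in G_N)\ge\frac12\exp(-3\lambda n^{1-2d})$ infinitely often, so $\inf_{G_N}\mathcal J\le3\lambda$.

The sets $G_N$ decrease and $\mathcal J$ is good. Hence their intersection contains a path $\int_0^\cdot\mathbf p(h)$ with $h\in L^2[0,1]$. By Lebesgue differentiation, $F(-h(\tau))\le F(-\frac12\tau^{d-1})$ almost everywhere. Lemma 1 gives $h(\tau)\ge\frac12\tau^{d-1}$. Since $d<1/2$, this contradicts $h\in L^2[0,1]$. ∎

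## C Proofs for monotone samples

**Lemma 8.** *Let $\zeta_j$ be independent and centered, with $\mathbb E\exp(2|\zeta_j|^{\alpha_d})\le B'$. There are $c,C>0$, depending only on $B'$ and $(b_j)$, such that for all $\ell\ge1$, $0<x\le1$ and index sets $\mathcal I\subset[\ell,\infty)$,*
$$\mathbb P\Big(\Big|\sum_{j\in\mathcal I}b_j\zeta_j\Big|>x\Big)\le C\exp(-cx^2\ell^{1-2d}).$$

*Proof.* Apply Lemma 3 to the sum and its negative, with $M_j=j^{1-d}$ and $\lambda=c_0x\ell^{1-2d}$. For small $c_0$ we have $\lambda|b_j|\le j^{-d}$, so $\lambda|b_j\zeta_j|\le|\zeta_j|^{\alpha_d}$ on $\{|\zeta_j|\le M_j\}$. It remains to note that $\sum_{j\ge\ell}b_j^2\le C\ell^{2d-1}$ and $\sum_{j\ge\ell}\mathbb P(|\zeta_j|>M_j)\le C\exp(-\ell^{1-2d})$. ∎

*Proof of Theorem 4.* Write $\rho=\rho_n$ and $L:=\lceil\rho^{-\varepsilon/4}\rceil$. Then $L\to\infty$ and $L\le2n^{d/2}$. By Rosenthal's inequality $X_0$ has all moments, so
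$$u_\pm(\rho^{1-\varepsilon}),\ u_\pm(\rho^{1+\varepsilon})=\rho^{-o(1)}=n^{o(1)} .$$
These sequences tend to infinity and are admissible. Split
$$X_t=N_t+Y_t,\qquad N_t:=\sum_{j<L}b_jZ_{t-j}.$$
Let $\mathcal F_t:=\sigma(Z_s:s\le t)$. Then $Y_t$ is $\mathcal F_{t-L}$-measurable and $N_t$ is independent of $\mathcal F_{t-L}$. By Lemma 8,
$$\mathbb P(|Y_t|>1)=o(\rho^2). \tag{5}$$

*Step 1: Few descents force a high level.* Let $a=a_n:=u_-(\rho^{1-\varepsilon})$ and fix a small $\delta>0$. Call a time $t\le n$ *exposed* if $Y_t\le a-1$. By (5), at an exposed time
$$\mathbb P(X_t<0\mid\mathcal F_{t-L})\ge\mathbb P(N_t<1-a)\ge\beta:=\tfrac12\rho^{1-\varepsilon}.$$
Consider one residue class modulo $L$, containing $D$ descents and $E$ exposed times. Since $1-(1-e^{-1})\beta\le e^{-\beta/2}$, successive conditioning gives $\mathbb E\exp(\beta E/2-D)\le1$.

If at least $\delta n$ times are exposed, some class contains at least $\delta n/L$ of them. Therefore
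$$
\mathbb P\big(D_n\le n\rho,\ \text{at least }\delta n\text{ times are exposed}\big)\le L\exp\Big(n\rho-\frac{\delta n\beta}{2L}\Big)\le L\exp\big(-cn\rho^{1-3\varepsilon/4}\big).
$$
This is negligible, because $v_n\le a^2n\rho=n\rho^{1-o(1)}$.

Next, $\Psi:=n^{-1}\sum_{t=1}^n|N_t|$ has bounded mean. Its coefficients are at most $CL^d/n$ and vanish outside $-L<s\le n$, so their squares sum to $o(n^{2d-1})$. By Lemma 4(ii), the event $\Psi>\delta^2a$ is negligible. Outside this event, at most $\delta n$ times have $|N_t|>\delta a$.

Up to a negligible event, $D_n\le nx_n$ thus implies that the empirical distribution $W_n$ of Corollary 4 lies in the closed set
$$G_\delta:=\{\nu:\ \nu((-\infty,1-2\delta))\le3\delta\}.$$
As $\delta\downarrow0$, these sets decrease to $G_0:=\{\nu:\nu([1,\infty))=1\}$. Since $J_\infty$ is good, Lemma 7(ii) gives $\inf_{G_\delta}J_\infty\to\inf_{G_0}J_\infty=\kappa_d$. This proves the left inequality in (i).

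*Step 2: Few local extrema.* Repeat Step 1 with $a=u(\rho^{1-\varepsilon})$, calling $t>L$ exposed if $|Y_t|\le a-1$. At an exposed time, each sign of $X_t$ has conditional probability at least $\beta$. Hence the same is true of the event $X_tX_{t-L}<0$. Within one residue class, these events occur at most $T_n$ times.

The argument now applies with the interval $(-1+2\delta,1-2\delta)$ in the definition of $G_\delta$. Lemma 7(ii) again gives the constant $\kappa_d$.

*Step 3: A change of measure.* For the right inequality, let $a:=u_-(\rho^{1+\varepsilon})$. We bound the probability of $\{D_n\le nx_n/2\}$ from below. Since $T_n\le2D_n$, this bound and its counterpart for $-X_t$ also cover $T_n$.

Fix $\delta>0$ and take $g$ from Lemma 7(iii), supported in $[-M,1]$. By truncating, centering and rescaling the identity, choose a bounded function $\psi$ with
$$\mathbb E\psi(Z_0)=0,\qquad\mathbb E[Z_0\psi(Z_0)]=1,\qquad\mathbb E\psi(Z_0)^2\le1+\delta .$$
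For large $n$, define a product measure $\mathbb Q$ by the finite product
$$
\frac{d\mathbb Q}{d\mathbb P}=\Lambda:=\prod_s\big(1+\theta_s\psi(Z_s)\big),\qquad\theta_s:=a\,n^{1-d}\int_{(s-1)/n}^{s/n}g .
$$
Then $\mathbb E_{\mathbb Q}Z_s=\theta_s$, $|\theta_s|\le Can^{-d}$ and $\sum_s\theta_s^2\le v_n\|g\|_2^2$. Taylor's formula gives
$$\delta^{-1}\log\mathbb E\Lambda^{1+\delta}\le\big((1+\delta)^2(1+3\delta)^2\kappa_d+o(1)\big)v_n. \tag{6}$$
Furthermore, $\mathbb E_{\mathbb Q}X_t=a\int K_n(t/n,\sigma)g(\sigma)\,d\sigma$. Uniformly in $1\le t\le n$, this integral differs from $Rg(t/n)$ by at most
$$\|g\|_\infty\int_0^{M+1}|n^{1-d}b_{\lfloor nx\rfloor}-x^{d-1}|\,dx=o(1).$$
Hence, for large $n$ and all $1\le t\le n$,
$$\mathbb E_{\mathbb Q}X_t\ge(1+\delta)a,\qquad|\mathbb E_{\mathbb Q}N_t|\le Ca(L/n)^d=o(a). \tag{7}$$

*Step 4: Descents under $\mathbb Q$, scale by scale.* Let $\ell_i:=2^iL$, and let $i^*$ be the first index with $\ell_{i^*}\ge n$. Define $V_{t,i}$ as the sum of $b_j(Z_{t-j}-\theta_{t-j})$ over $\ell_i\le j<2\ell_i$ if $i<i^*$, and over all $j\ge\ell_{i^*}$ if $i=i^*$. Then
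$$X_t=\mathbb E_{\mathbb Q}X_t+N_t-\mathbb E_{\mathbb Q}N_t+\sum_{i=0}^{i^*}V_{t,i}.$$
Fix $0<\gamma<\min(d\varepsilon,\frac12-d)$. Since $\sum_i\ell_i^{-\gamma}\to0$, (7) implies for large $n$ that
$$\{X_t<0\}\subset\{N_t<-a-1\}\cup\bigcup_{i\le i^*}\{|V_{t,i}|>\ell_i^{-\gamma}\}. \tag{8}$$

On the $L$ innovations that enter $N_t$, the density of $\mathbb Q$ is at most $(1+Can^{-d})^L\le2$. Each single factor of $\Lambda$ is also at most $2$, so Lemma 8 applies under $\mathbb Q$ with constants independent of $n$. Together with (5), we obtain
$$
\mathbb Q(N_t<-a-1)\le4\rho^{1+\varepsilon},\qquad\mathbb Q(|V_{t,i}|>\ell_i^{-\gamma})\le C\exp(-c\ell_i^{1-2d-2\gamma}). \tag{9}
$$
We claim that
$$\mathbb Q(D_n\le nx_n/2)\ge\exp(-o(v_n)). \tag{10}$$

If $x_n\ge n^{-2d}$, then $\rho=x_n$, and (8) and (9) give $\mathbb E_{\mathbb Q}D_n\le5n\rho^{1+\varepsilon}$. The claim follows from Markov's inequality.

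Otherwise $\rho=n^{-2d}$. Put $\beta':=10\rho^{1+\varepsilon}$ and $E_t:=\{X_1\ge0,\dots,X_t\ge0\}$, with $E_t$ the whole space for $t\le0$. We show by induction that
$$\mathbb Q(E_t)\ge(1-\beta')\,\mathbb Q(E_{t-1}),\qquad1\le t\le n .$$
If this holds before time $t$, then
$$\mathbb Q(E_{t-\ell})\le e^{2\beta'\ell}\,\mathbb Q(E_{t-1})\qquad\text{for all }\ell\ge1 .$$
Under $\mathbb Q$, the variable $N_t$ is independent of $E_{t-L}$, and $V_{t,i}$ is independent of $E_{t-2\ell_i}$. For $i=i^*$ this holds because the latter event is the whole space. Each of these events contains $E_{t-1}$. Therefore (8) and (9) give
$$
\mathbb Q(X_t<0\mid E_{t-1})\le4\rho^{1+\varepsilon}e^{2\beta'L}+C\sum_{i\le i^*}\exp\big(4\beta'\ell_i-c\ell_i^{1-2d-2\gamma}\big).
$$
Here $\beta'L\to0$. Since $\ell_i\le2n$, we also have
$$\beta'\ell_i^{2d+2\gamma}\le Cn^{2\gamma-2d\varepsilon}\to0,$$
so the negative term dominates each exponent and the sum is $o(\rho^2)$. For large $n$, uniformly in $t$, the right-hand side is thus at most $\beta'$. This completes the induction. It follows that $\mathbb Q(E_n)\ge e^{-2\beta'n}$, and $\beta'n=o(v_n)$. This proves (10).

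*Step 5: Return to $\mathbb P$.* By Hölder's inequality, every event $E$ satisfies
$$\log\mathbb P(E)\ge\frac{1+\delta}\delta\log\mathbb Q(E)-\frac1\delta\log\mathbb E\Lambda^{1+\delta}.$$
Insert (6) and (10), and let $\delta\downarrow0$. This proves the right inequality in (i). For regular $u_-$, taking $x_n=0$ and letting $\varepsilon\downarrow0$ gives (1).

*Step 6: Proof of (ii).* Let $G$ be the complement of an open neighborhood of the point mass at $1$. By Lemma 7(ii) and goodness of $J_\infty$, there is a constant $\kappa'$, independent of $\varepsilon$, with
$$\kappa_d<\kappa'<\inf_{G_0\cap G}J_\infty .$$
Step 1, with $G_\delta\cap G$ in place of $G_\delta$, gives for large $n$
$$\mathbb P(D_n\le nx_n,\ W_n\in G)\le\exp\big(-\kappa'n^{1-2d}u_-(\rho^{1-\varepsilon})^2\big).$$
By regularity and part (i), this is $o(\mathbb P(D_n\le nx_n))$ for all sufficiently small $\varepsilon$. Finally, $W_n$ is normalized by $u_-(\rho^{1-\varepsilon})$, whose ratio to $u_-(\rho)$ is asymptotically arbitrarily close to $1$ for small $\varepsilon$. This proves (ii). ∎
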